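\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\normM}[1]{\lVert #1\rVert_{\ell_{\infty,M}}}
\newcommand{\ellM}{\ell_{\infty,M}(X^\ast,\R^\ell)}
\newcommand{\allseries}{\R^\ell\langle\langle X\rangle\rangle}
\newcommand{\Ball}{B^m_{\p}(R)[0,T]}
\newcommand{\Lq}{L^\ell_{\q}[0,T]}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\begin{document}

\title{A Short Proof of the Joint Continuity of Locally Convergent
Chen-Fliess Series on Small Input Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dahmen, Gray and Schmeding showed that, for small inputs and short times, a
Chen-Fliess series with a fixed growth constant $M$ is \emph{jointly}
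continuous in its generating series and its input. This paper obtains their
theorem from a single estimate. The classical convergence argument is carried
out once, for pairs, in a submultiplicative norm that magnifies the difference
between the two entries. Convergence, boundedness and continuity then follow
together. For $m$ inputs in an $L_{\p}[0,T]$-ball of radius $R$ and outputs in
the conjugate space $L_{\q}$, the proof requires $M(T+mRT^{1/\q})<1$. This
condition is also shown to be necessary. The hypothesis originally stated
implies it when $\p=1$ or $T\leq 1$, but can be insufficient otherwise. Thus,
the theorem is proved for exactly those parameters for which it is true.
\end{abstract}

\tableofcontents

\section{Introduction}

When a Chen-Fliess series \cite{Fli81} is fitted to data, its coefficients are
only estimated, and its input is only measured. The predicted output is
meaningful if small errors of both kinds, occurring at the same time, have a
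small effect. This is a question of \emph{joint} continuity for the map
$(c,u)\mapsto F_c[u]$, which takes a generating series and an input to the
corresponding output.

Continuity in the input, and along one parameter families of series, goes back
to Wang \cite{Wan90}. The theory on $L_{\p}$-spaces was developed in
\cite{GW02,DE09}. Joint continuity on Banach spaces of locally convergent
series is due to Dahmen, Gray and Schmeding
\cite[Theorem~4.6]{DGS21},\footnote{Statements and numbering from \cite{DGS21}
and \cite{AM15} refer to the arXiv versions.} and their framework was later
applied to system interconnections in \cite{GPS23}. The proof in \cite{DGS21}
first bounds the series by means of two lemmas on the shuffle product. It then
shows by an $\epsilon$-$\delta$ induction that each iterated integral is
continuous, and finally passes to the full series by two truncation arguments.
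Neighboring theories also treat sizes and differences separately. For Volterra
series there is a gain bound and an incremental gain bound \cite{BCD84}. For
path signatures there is a factorial decay estimate
\cite[Proposition~1.2.3]{CS24} and a companion estimate for differences
\cite[Theorem~2.2.2]{Lyo98}. Estimates of the latter type yield Lipschitz
bounds in weighted tensor spaces \cite[Section~2.4]{CCHH26}.

The goal here is to show that no separate argument for differences is needed.
For every $\lambda\geq 1$, the norm $\abs{a}+\lambda\abs{a-a'}$ of a pair
$(a,a')$ is submultiplicative. The usual induction for factorial decay
therefore applies to pairs without change, and taking $\lambda$ large turns the
resulting bound into a modulus of continuity. The entire proof consists of one
product inequality, one induction, a geometric series and H\"older's
inequality. It involves no shuffle products, no continuity argument for
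individual words and no truncation. The exponents $\p=1,\infty$ and the
boundary of the input ball need no special treatment.

The idea of extracting continuity from a bound by magnifying a difference is
borrowed from noncommutative function theory. There, locally bounded functions
are shown to be continuous by evaluating them on matrices of the form
$\left(\begin{smallmatrix} a&\lambda(a-a')\\ 0&a'\end{smallmatrix}\right)$, see
\cite[Lemma~3.13 and Theorem~4.10]{AM15} and \cite[Chapter~7]{KVV14}. For
scalar entries, the norm above is the maximum absolute row sum of this matrix.
What is contributed here is the use of this device for Chen-Fliess series. None
of the cited results is needed in the proofs.

One correction to the statement is unavoidable. With $M$ the growth constant,
$m$ the number of inputs, $R$ the radius of the input ball in $L_{\p}$ and $T$
the length of the time interval, the hypothesis in \cite{DGS21} is
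\begin{equation}\label{eq:old}
0<T\leq R<\frac{1}{M(m+1)}.
\end{equation}
If $\p>1$ and $T>1$, this does not always make the series converge
(Example~\ref{ex:counter}). The hypothesis used below is
\begin{equation}\label{eq:new}
\rho(R):=M\bigl(T+mRT^{1/\q}\bigr)<1,
\end{equation}
where $\q$ is conjugate to $\p$. It follows from \eqref{eq:old} when $\p=1$ or
$T\leq 1$, since then $T^{1/\q}\leq 1$. Moreover, it is necessary for the
conclusion. Hence, every valid case of the original theorem is covered, along
with cases that \eqref{eq:old} excludes.

Sections~\ref{sec:CF} and~\ref{sec:spaces} fix the notation for the series and
the spaces involved. Section~\ref{sec:main} contains the proof of joint
continuity, the necessity of \eqref{eq:new} and two examples. Conclusions are
drawn in Section~\ref{sec:conclusions}.

\section{Chen-Fliess Series}\label{sec:CF}

Fix an \emph{alphabet} $X=\{x_0,x_1,\ldots,x_m\}$ and an integer $\ell\geq 1$.
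Write $X^k$ for the set of \emph{words} $\eta$ of length $\abs{\eta}=k$, and
$X^\ast$ for the set of all words, including the empty word $\emptyset$. A
\emph{generating series} $c\in\allseries$ assigns a coefficient
$(c,\eta)\in\R^\ell$ to each $\eta\in X^\ast$.

Vectors carry the norm $\abs{z}=\max_i\abs{z_i}$, and the space
$L^m_{\p}[0,T]$ carries the norm $\norm{u}_{\p}=\max_i\norm{u_i}_{\p}$. Its
closed ball of radius $R$ about the origin is $\Ball$. Throughout,
$\p,\q\in[1,\infty]$ satisfy $1/\p+1/\q=1$ with $1/\infty:=0$. H\"older's
inequality will be used in the forms
\begin{equation}\label{eq:Holder}
\norm{f}_1\leq T^{1/\q}\norm{f}_{\p},\qquad
\norm{f}_{\q}\leq T^{1/\q}\norm{f}_\infty .
\end{equation}
A general interval $[t_0,t_0+T]$ reduces to $[0,T]$ by translation.

For $u\in L^m_1[0,T]$ put $u_0=1$. The \emph{iterated integrals} of $u$ are the
continuous functions on $[0,T]$ determined by
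\[
E_\emptyset[u]=1,\qquad
E_{x_i\eta}[u](t)=\int_0^t u_i(\tau)E_\eta[u](\tau)\,d\tau,
\]
and the \emph{Chen-Fliess series} generated by $c$ is
\[
F_c[u](t)=\sum_{k=0}^\infty\sum_{\eta\in X^k}(c,\eta)\,E_\eta[u](t).
\]
Wherever it converges, this expression is linear in $c$.

\section{Banach Subspaces of $\allseries$}\label{sec:spaces}

Following \cite{DGS21}, for $M>0$ let $\ellM$ be the Banach space of all
$c\in\allseries$ with finite norm
\[
\normM{c}=\sup_{\eta\in X^\ast}
\frac{\abs{(c,\eta)}}{M^{\abs{\eta}}\abs{\eta}!}.
\]
A series is \emph{locally convergent} if it lies in one of these spaces. The
joint continuity theorem concerns a fixed $M$, so limits of these spaces will
not be needed.

Two spaces of mappings also appear. If $U$ is a metric space and $V,Y$ are
Banach spaces, then $\mathrm{BC}(U,Y)$ consists of the bounded continuous maps
$U\to Y$ under the supremum norm, and $L(V,Y)$ consists of the bounded linear
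maps $V\to Y$ under the operator norm $\norm{\cdot}_{\mathrm{op}}$.

\section{Main Continuity Theorems}\label{sec:main}

The generating series and the input are varied together from the outset. It is
shown first that \eqref{eq:new} is sufficient, and afterwards that it is
necessary.

\begin{thm}[joint continuity]\label{thm:joint}
Let $\p,\q\in[1,\infty]$ be conjugate, and let $M,R,T>0$ satisfy
$M(T+mRT^{1/\q})<1$. In particular, this holds under \eqref{eq:old} if $\p=1$
or $T\leq 1$. Then
\begin{align*}
\Phi&\colon\ellM\to\mathrm{BC}\bigl(\Ball,\Lq\bigr), & c&\mapsto F_c,\\
\Psi&\colon\Ball\to L\bigl(\ellM,\Lq\bigr), & u&\mapsto(c\mapsto F_c[u]),
\end{align*}
and the joint map
\[
\ellM\times\Ball\to\Lq,\qquad (c,u)\mapsto F_c[u],
\]
are all well defined and continuous.
\end{thm}

The proof rests on one lemma. For $d=c$ and $v=u$ it reduces to the familiar
convergence bound.

\begin{lem}\label{lem:pair}
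Let $\lambda\geq 1$, $c,d\in\ellM$ and $u,v\in L^m_1[0,T]$. Suppose that
\[
\theta:=M\Bigl(T+\sum_{i=1}^m
\bigl(\norm{u_i}_1+\lambda\norm{u_i-v_i}_1\bigr)\Bigr)<1.
\]
Then $F_c[u]$ and $F_d[v]$ converge absolutely and uniformly on $[0,T]$, and
for all $t\in[0,T]$
\[
\abs{F_c[u](t)}+\lambda\abs{F_c[u](t)-F_d[v](t)}
\leq\frac{\normM{c}+\lambda\normM{c-d}}{1-\theta}.
\]
\end{lem}

\begin{proof}
On pairs of scalars or of vectors, $N(a,a'):=\abs{a}+\lambda\abs{a-a'}$ is a
norm which dominates both $\abs{a}$ and $\abs{a'}$. For scalars $b,b'$, the
identity
\[
ab-a'b'=a(b-b')+(a-a')b-(a-a')(b-b')
\]
and the inequality $\lambda\leq\lambda^2$ give
\begin{equation}\label{eq:submult}
N(ab,a'b')\leq N(a,a')\,N(b,b').
\end{equation}
Define on $[0,T]$ the functions
\[
w=\sum_{i=0}^m N(u_i,v_i),\qquad
W(t)=\int_0^t w\,d\tau,\qquad
s_k=\sum_{\eta\in X^k}N\bigl(E_\eta[u],E_\eta[v]\bigr).
\]
Then $s_0=1$, and $MW(t)\leq MW(T)=\theta$ since $u_0=v_0=1$. Moving the norm
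$N$ inside the integral and applying \eqref{eq:submult} yields
\[
s_{k+1}(t)\leq\sum_{i=0}^m\sum_{\eta\in X^k}\int_0^t
N\bigl(u_iE_\eta[u],v_iE_\eta[v]\bigr)\,d\tau
\leq\int_0^t w\,s_k\,d\tau .
\]
As $W$ is absolutely continuous with $W'=w$ almost everywhere, it follows by
induction that $s_k\leq W^k/k!$. Now put $K=\normM{c}+\lambda\normM{c-d}$, so
that $N((c,\eta),(d,\eta))\leq KM^kk!$ for $\eta\in X^k$. By
\eqref{eq:submult} again,
\[
\sum_{\eta\in X^k}N\bigl((c,\eta)E_\eta[u],(d,\eta)E_\eta[v]\bigr)
\leq KM^kk!\,s_k\leq K\theta^k
\]
on $[0,T]$. Summing over $k$ proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
With $\rho$ as in \eqref{eq:new}, choose $\delta>0$ such that
$\rho(R+\delta)<1$, and set $C=T^{1/\q}/(1-\rho(R+\delta))$. Let
$0<\epsilon\leq 1$, and let $u,v\in\Ball$ satisfy
$\norm{u-v}_{\p}\leq\epsilon\delta$. By \eqref{eq:Holder},
Lemma~\ref{lem:pair} applies with $\lambda=1/\epsilon$ and
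$\theta\leq\rho(R+\delta)$. Hence, for all $c,d\in\ellM$, the outputs are
continuous functions of $t$, and
\begin{align}
\norm{F_c[u]}_{\q}&\leq C\normM{c},\label{eq:size}\\
\norm{F_c[u]-F_d[v]}_{\q}&\leq
C\bigl(\epsilon\normM{c}+\normM{c-d}\bigr),\label{eq:diff}
\end{align}
where \eqref{eq:size} comes from the case $d=c$, $v=u$.

Inequality \eqref{eq:diff} shows that the joint map is continuous at every
point $(c,u)$. In particular, each $F_c$ is continuous. By \eqref{eq:size},
$\Phi$ and each $\Psi(u)$ are then well defined linear maps of norm at most
$C$. Finally, \eqref{eq:diff} with $d=c$ reads
$\norm{\Psi(u)-\Psi(v)}_{\mathrm{op}}\leq C\epsilon$, so $\Psi$ is continuous.
\end{proof}

This completes the proof of the main result. The next theorem shows that its
hypothesis cannot be weakened. It uses the \emph{maximal series}, the standard
test case for questions of convergence \cite{TG12}.

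\begin{thm}[necessity]\label{thm:necessity}
Let $\p,\q\in[1,\infty]$ be conjugate, and let $M,R,T>0$ satisfy
$M(T+mRT^{1/\q})\geq 1$. Then there exist $c\in\ellM$ and $u\in\Ball$ for which
$F_c[u]$ does not define an element of $\Lq$. Thus, none of the three maps in
Theorem~\ref{thm:joint} is well defined.
\end{thm}

\begin{proof}
Let every component of $(c,\eta)$ equal $M^{\abs{\eta}}\abs{\eta}!$, and take
the constant inputs $u_i=RT^{-1/\p}$, $1\leq i\leq m$, so that
$\norm{u_i}_{\p}=R$. Since
$E_{x_{i_1}\cdots x_{i_k}}[u](t)=u_{i_1}\cdots u_{i_k}t^k/k!$, each component
of $F_c[u](t)$ is
\[
\sum_{k=0}^\infty M^k\bigl(1+mRT^{-1/\p}\bigr)^kt^k
=\sum_{k=0}^\infty\Bigl(\frac{\rho(R)\,t}{T}\Bigr)^k .
\]
On the interval $[0,T/\rho(R))\subseteq[0,T]$ this equals $1/(1-\rho(R)t/T)$,
which is not integrable there. But every function in $L_{\q}[0,T]$ is
integrable.
\end{proof}

\begin{example}\label{ex:counter}
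Take $m=\ell=1$, $\p=\q=2$, $T=R=4$ and $M=1/10$. Then \eqref{eq:old} holds
because $1/(M(m+1))=5$. The constant input $u=2$ has $\norm{u}_2=4$, and the
maximal series gives $F_c[u](t)=\sum_{k\geq 0}(3t/10)^k$. This diverges on all
of $[10/3,4]$.

The source of the discrepancy is that the bound \cite[(10)]{DGS21} is derived
for $\norm{u}_1\leq R$, whereas $\norm{u}_{\p}\leq R$ only ensures
$\norm{u}_1\leq RT^{1/\q}$. One could instead keep \eqref{eq:old} and restrict
the maps to those $u\in\Ball$ with $\norm{u}_1\leq R$. The proof of
Theorem~\ref{thm:joint} establishes this version as well. It suffices to
replace $\rho(R+\delta)$ by $M(T+mR+m\delta T^{1/\q})$, which by \eqref{eq:old}
is less than one for small $\delta$.
\end{example}

\begin{example}\label{ex:Lipschitz}
The proof also provides an error bound for system identification. Assume
\eqref{eq:new}, let $d\in\ellM$ be an estimate of $c\in\ellM$, and let
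$v\in\Ball$ be a measurement of $u\in\Ball$. With $C$ and $\delta$ as in the
proof of Theorem~\ref{thm:joint},
\[
\norm{F_c[u]-F_d[v]}_{\q}\leq
\frac{C}{\delta}\normM{c}\norm{u-v}_{\p}+C\normM{c-d}.
\]
Indeed, if $d=c$ and $0<\norm{u-v}_{\p}\leq\delta$, this is \eqref{eq:diff}
with $\epsilon=\norm{u-v}_{\p}/\delta$. It extends to arbitrary $u$ and $v$ by
dividing the segment between them, which lies in the ball, into pieces of
length at most $\delta$. For general $d$, add the bound \eqref{eq:size} for
$F_{c-d}[v]$. In particular, $\Psi$ is Lipschitz continuous.
\end{example}

\section{Conclusions}\label{sec:conclusions}

The joint continuity theorem of \cite{DGS21} was derived from the classical
convergence estimate by applying that estimate to pairs in the norm
$\abs{a}+\lambda\abs{a-a'}$. For series in $\ellM$ and inputs in $\Ball$, the
argument works whenever $M(T+mRT^{1/\q})<1$, and it then supplies a Lipschitz
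bound as well. When this inequality fails, the maps in question do not exist.

\begin{thebibliography}{CCHH26}
\addcontentsline{toc}{section}{References}

\bibitem[AM15]{AM15}
J.~Agler and J.~E. McCarthy.
Global holomorphic functions in several noncommuting variables.
\emph{Canad. J. Math.} 67 (2015), 241--285. arXiv:1305.1636.

\bibitem[BCD84]{BCD84}
S.~Boyd, L.~O. Chua and C.~A. Desoer.
Analytical foundations of Volterra series.
\emph{IMA J. Math. Control Inform.} 1 (1984), 243--282.

\bibitem[CCHH26]{CCHH26}
T.~Carrondo, C.~Cuchiero, P.~P. Hager and F.~N. Harang.
Dynamic universal approximation via signature controlled differential
equations. arXiv:2607.13886, 2026.

\bibitem[CS24]{CS24}
T.~Cass and C.~Salvi.
Lecture notes on rough paths and applications to machine learning.
arXiv:2404.06583, 2024.

\bibitem[DGS21]{DGS21}
R.~Dahmen, W.~S. Gray and A.~Schmeding.
Continuity of Chen-Fliess series for applications in system identification and
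machine learning.
\emph{IFAC-PapersOnLine} 54(9) (2021), 231--238. arXiv:2002.10140.

\bibitem[DE09]{DE09}
L.~A. Duffaut Espinosa.
\emph{Interconnections of Nonlinear Systems Driven by $L_2$-It\^o Stochastic
Processes}. Ph.D. thesis, Old Dominion University, 2009.

\bibitem[Fli81]{Fli81}
M.~Fliess.
Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives.
\emph{Bull. Soc. Math. France} 109 (1981), 3--40.

\bibitem[GPS23]{GPS23}
W.~S. Gray, M.~Palmstr{\o}m and A.~Schmeding.
Continuity of formal power series products in nonlinear control theory.
\emph{Found. Comput. Math.} 23 (2023), 803--832.

\bibitem[GW02]{GW02}
W.~S. Gray and Y.~Wang.
Fliess operators on $L_p$ spaces: convergence and continuity.
\emph{Systems Control Lett.} 46 (2002), 67--74.

\bibitem[KVV14]{KVV14}
D.~S. Kaliuzhnyi-Verbovetskyi and V.~Vinnikov.
\emph{Foundations of Free Noncommutative Function Theory}.
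American Mathematical Society, 2014. arXiv:1212.6345.

\bibitem[Lyo98]{Lyo98}
T.~J. Lyons.
Differential equations driven by rough signals.
\emph{Rev. Mat. Iberoamericana} 14 (1998), 215--310.

\bibitem[TG12]{TG12}
M.~Thitsa and W.~S. Gray.
On the radius of convergence of interconnected analytic nonlinear input-output
systems. \emph{SIAM J. Control Optim.} 50 (2012), 2786--2813.

\bibitem[Wan90]{Wan90}
Y.~Wang.
\emph{Algebraic Differential Equations and Nonlinear Control Systems}.
Ph.D. thesis, Rutgers University, 1990.

\end{thebibliography}

\end{document}
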